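# A Spillover Threshold for Truthful Multi-Winner Token-Level Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latent Advertiser Mixture Auction (LAMA) of Liu et al. sells one link in a generated response truthfully and almost optimally. We study responses with $k$ passages and one link per passage. Rewards are private, lie in $[0,1]$, and change by at most $\varepsilon$ when passages other than the advertiser's own are rewritten. What a truthful platform can achieve depends on the ratio of this *spillover* to the KL weight $\beta$.

Fix $k\ge2$ and $\delta\in(0,1)$, and take any reference model whose passages have enough min-entropy. A mechanism that is truthful in expectation needs $\Omega(\varepsilon)\,e^{\Omega(\varepsilon/\beta)}$ bits of communication to guarantee value above $1+\delta$ on the profiles where one non-truthful decoding pass has welfare at least $k(1-2\varepsilon-\delta)$. The bound allows arbitrary interaction, payments and withholding of links.

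Conversely, for references with independent passages and advertisers who commit to their reports, we give two mechanisms that are exactly truthful in expectation. One retains LAMA's welfare guarantee in each passage and uses $e^{O(k\varepsilon/\beta)}$ rollouts per advertiser, up to a constant factor. The other emits the response in one pass and loses a further $O(\varepsilon+\varepsilon/\beta)$ per passage. For fixed $k$, one advertiser per passage and a uniform reference with passages of length $\lceil 2/\beta\rceil$, polynomially many queries give optimal welfare when $\varepsilon=O(\beta\log(1/\beta))$. They guarantee at most a $1/k+o(1)$ fraction of it when $\beta\log(1/\beta)\ll\varepsilon\ll1$.

## 1 Introduction

> *"No man is an island, entire of itself."*
> — John Donne, *Devotions upon Emergent Occasions* (1624)

A generated answer often has room for several advertisers. A travel plan may discuss flights, hotels and local transport in three passages, each of interest to different firms. These firms do not compete for a position, but they share a text. The value of the hotel's link may depend slightly on what was said about the flight, and only the hotel may know how.

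Liu et al. [1] formulate advertising as a mechanism that runs inside the decoder. Each advertiser has a private reward on complete responses, and the platform maximizes advertiser value minus $\beta$ times the KL divergence from a reference model. Their model permits general allocation constraints, and their auction, LAMA, treats the case of one winner. It is truthful, needs only soft values along the generated path, and loses at most $\beta\log n$ welfare with $n$ advertisers. The natural next question is whether such guarantees survive with several winners.

With unrestricted rewards, merely finding a response that two advertisers both like is a set-intersection problem. We therefore consider the favorable case in which each advertiser cares mostly about its own passage, and the rest of the response changes its reward by at most $\varepsilon$. If passages are independent under the reference, optimization is now easy: running LAMA in each passage loses only $O(\varepsilon)$ more per passage. One might expect a small correction to make this procedure truthful.

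We show that a correction exists when $\varepsilon$ is small compared with $\beta$. When $\varepsilon$ is much larger than $\beta$, every truthful mechanism with little communication falls back, in the worst case, to the welfare of a single winner. This happens even as $\varepsilon\to0$. Besides protecting the user, the KL weight thus determines how much spillover a truthful auction can tolerate.

We make three contributions.

1. **A single-winner barrier.** For references with enough min-entropy and fixed $k$, we prove a communication lower bound exponential in $\varepsilon/\beta$. It applies to all truthful-in-expectation mechanisms whose guarantee exceeds that of one winner by a constant (Theorem 1). It needs no complexity assumption and tolerates a polynomially small incentive error.
2. **Truthful multi-winner mechanisms.** We give two mechanisms for committed reports (Theorems 2 and 3). They require a stability condition, which holds for spillover $\varepsilon$ and independent passages. The first has a loss per passage that does not depend on $k$.
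3. **The threshold.** For fixed $k$ and a uniform reference, the upper and lower bounds have exponents of the same order. With one advertiser per passage, they place the limit of polynomially many queries at $\varepsilon\asymp\beta\log(1/\beta)$ (Corollary 4).

## 2 Model

**Responses and advertisers.** We fix the user query and omit it from the notation. A response $y=(y_1,\dots,y_k)$ has $k$ passages of $m$ tokens from a vocabulary $\mathcal V$ with $|\mathcal V|\ge2$. Write $X=\mathcal V^m$ and $Y=X^k$. The reference distribution $P_0$ has full support on $Y$. Logarithms are natural.

The $n$ advertisers are partitioned into nonempty sets $\mathcal N_1,\dots,\mathcal N_k$ of sizes $n_1,\dots,n_k$. Those in $\mathcal N_j$ compete for the link in passage $j$. An allocation $\lambda\in\{0,1\}^n$ gives each link to at most one of its candidates. A fractional allocation is read as a lottery. Advertiser $i$ has a private reward $r_i:Y\to[0,1]$, and its utility is $\lambda_i r_i(y)$ minus its payment.

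**Welfare.** If the response has law $\pi$, the welfare is
$$
\mathrm{SW}_\beta=\mathbb E\Big[\sum_i\lambda_i r_i(y)\Big]-\beta\,\mathrm{KL}(\pi\,\|\,P_0).
$$
We call the first term the *advertiser value*. We write $\mathrm{OPT}$ for the maximum welfare over all joint laws of response and allocation.

**Soft values and spillover.** For a token prefix $s$, let
$$
z_i(s)=\mathbb E_{P_0}\big[e^{r_i(y)/\beta}\mid s\big],\qquad V_i^*(s)=\beta\log z_i(s),\qquad Z_j(s)=\sum_{i\in\mathcal N_j}z_i(s).
$$
The soft values $V_i^*$ are the reports used by LAMA.

**Definition 1 (Spillover and stability).** Let $i\in\mathcal N_j$. The reward $r_i$ has *spillover at most $\varepsilon$* if $|r_i(y)-r_i(y')|\le\varepsilon$ whenever $y_j=y'_j$. It is *$\varepsilon$-stable* if, for every $y$,
$$
|V_i^*(y_{<j})-V_i^*(\emptyset)|\le\varepsilon\quad\text{and}\quad|r_i(y)-V_i^*(y_{\le j})|\le\varepsilon .
$$

Spillover at most $\varepsilon$ always implies the second inequality. It also implies the first when passages are independent under $P_0$. Both facts follow by averaging the inequalities $e^{-\varepsilon/\beta}e^{r_i(y)/\beta}\le e^{r_i(y')/\beta}\le e^{\varepsilon/\beta}e^{r_i(y)/\beta}$.

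**Mechanisms and cost.** A mechanism is a randomized procedure that questions the advertisers adaptively. It outputs a response, an allocation, and payments with finite expectations. It has *cost at most $C$* on a class of rewards if, on each profile from the class, it asks at most $C$ yes/no questions in expectation. Each may be an arbitrary question about one advertiser's reward. Cost therefore counts the bits sent by advertisers, while the platform's messages and all computation are free.

Our own mechanisms only query soft values. A *rollout* is one generation pass, in which the platform queries the soft values of the children of each visited prefix.

**Truthfulness.** For a reported profile $r$, let $\alpha_i(r)(y)$ be the probability that the response is $y$ and $i$ receives its link. Let $p_i(r)$ be the expected payment of $i$.

**Definition 2 (Truthfulness and IR).** A mechanism is *$\eta$-truthful* on a class if, for all $i$ and all $r_i,r_i',r_{-i}$ from the class,
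$$
\langle\alpha_i(r),r_i\rangle-p_i(r)\ \ge\ \langle\alpha_i(r_i',r_{-i}),r_i\rangle-p_i(r_i',r_{-i})-\eta .
$$
It is *truthful* if this holds with $\eta=0$. It is *individually rational* (IR) if the left side is always nonnegative.

This is truthfulness in expectation for advertisers who commit to a reward function, for example by submitting a model that the platform queries. The Markov DSIC property of [1], applied at the initial state, implies it.

**The draft policy.** For $j=1,\dots,k$, draw $I_j\in\mathcal N_j$ with probability proportional to $z_i(y_{<j})$. Then generate passage $j$ with next-token probabilities $P_0(a\mid s)\,z_{I_j}([s,a])/z_{I_j}(s)$. The resulting law is
$$
\mu(y,I)=\prod_{j=1}^k P_0(y_j\mid y_{<j})\,\frac{z_{I_j}(y_{\le j})}{Z_j(y_{<j})}.\tag{1}
$$
This is also the law obtained by running LAMA in each passage [1, Lemma 4]. Let $\mathrm{SW}_\beta(\mu)$ be the welfare when every $I_j$ receives its link.

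**Proposition 1 (Non-truthful benchmark).** *If all rewards are $\varepsilon$-stable, then*
$$
\mathrm{SW}_\beta(\mu)\ge\mathrm{OPT}-\beta\sum_j\log n_j-4k\varepsilon .
$$

## 3 The Single-Winner Barrier

The barrier appears without any competition for links. In this section $n=k$ and $\mathcal N_j=\{j\}$, so every set of advertisers can be served together.

**Theorem 1 (Single-winner barrier).** *There is an absolute constant $c_1$ with the following property. Let $2\le d\le k$ be integers, $\varepsilon,\delta\in(0,1)$ and $C\ge2$. Suppose that*
$$
\frac{\varepsilon}{\beta}\ \ge\ c_1\frac{d^3}{\delta^2}\log\frac{dC}{\delta\varepsilon}\tag{2}
$$
*and that, for all $j$ and $y$,*
$$
P_0(y_j\mid y_{<j})\ \le\ \frac{e^{-\delta/\beta}}{4\log(4|Y|/\delta)}.\tag{3}
$$
*Consider a mechanism that, on rewards with spillover at most $\varepsilon$, has cost at most $C$ and is $\eta$-truthful with $\eta\le(\delta\varepsilon/(10d^3))^2$. Then there is a profile of such rewards on which*
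$$
\text{its advertiser value is at most }(1+\delta)\lceil k/d\rceil,\qquad\text{while}\qquad \mathrm{SW}_\beta(\mu)\ge k(1-2\varepsilon-\delta).
$$

With $d=k$, the mechanism obtains at most $1+\delta$ even before the KL penalty is subtracted. Serving only the first advertiser gives welfare at least $1-\varepsilon-\delta$ on the profile we construct. A smaller $d$ gives a bound in which condition (2) does not depend on $k$. Condition (3) asks for slightly more than $\delta/\beta$ min-entropy per passage, and permits dependence between passages.

**Hard profiles.** Split the advertisers into $\lceil k/d\rceil$ groups of size at most $d$. Call two members of a group *partners*, written $i\sim j$. For integers $K,T\ge4$ chosen in the appendix, put
$$
\kappa=\varepsilon/d,\qquad \varphi=K^{-2},\qquad \psi=1-(1-\varphi)^K\le 1/K .
$$
A *$\rho$-random set* contains each $x\in X$ independently with probability $\rho$. Given levels $\ell\in\{1,\dots,T+1\}^k$, the distribution $\mathcal D_\ell$ draws the following data independently.

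- **Topics and acceptable passages.** For each $j$ and $x\in X$, draw a topic $a_j(x)$ uniformly from $\{0,\dots,K\}$. If $a_j(x)=0$, put $x$ in $S_j$ with probability $(K+1)K^{-2\ell_j}$. Thus $S_j$ is $K^{-2\ell_j}$-random and lies within topic $0$.
- **Fitting passages.** For partners $j<i$, draw $\varphi$-random sets $F^0_{ij},\dots,F^K_{ij}$.
- **Preferred passages.** For partners $j<i$, draw a $\psi$-random set $R_{ji}$.

The rewards are
$$
r_i(y)=\mathbf 1[y_i\in S_i]\Big(1-\varepsilon+\kappa\sum_{j\sim i,\ j<i}\mathbf 1\big[y_i\in F_{ij}^{a_j(y_j)}\big]+\kappa\sum_{h\sim i,\ h>i}\mathbf 1[y_h\in R_{ih}]\Big).\tag{4}
$$
An advertiser needs its own passage to be acceptable. It gains a little if that passage fits the topic of an earlier partner, and a little if a later partner's passage is one it prefers. These rewards lie in $[0,1]$ and have spillover at most $\varepsilon$. Note that $r_j$ does not involve the topic map $a_j$.

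*Proof sketch.* Draw the levels at random. Utilities lie in a bounded range, so shrinking an acceptable set by one level costs its owner about $1/T$ on average. We choose $T$ so that this is far below $\kappa$. Fix partners $j<i$.

If $i$ is served alongside $j$, its passage must almost always fit topic $0$. Otherwise it could report the smaller set $S_i\cap F^0_{ij}$ and gain $\kappa$.

If $j$ is served, however, the passage of $i$ must almost never fit topic $0$. To see this, move a $1/K$ fraction of $S_j$ to another topic, and place the fitting passages of that topic inside $R_{ji}$. Detecting this change is a set-disjointness problem, so a low-cost mechanism leaves the utility of $j$ nearly unchanged. Yet $j$ could report only passages of the new topic. If the passage of $i$ followed the topic, $j$ would gain $\kappa$.

Hence partners are rarely served together with acceptable passages, and each group contributes about one unit of value. The full proof is in Appendix A. ∎

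## 4 Truthful Mechanisms below the Threshold

We return to arbitrary sets $\mathcal N_j$. The platform knows $\varepsilon$, and true and reported rewards are $\varepsilon$-stable. Put $\theta=\varepsilon/\beta$.

The draft policy is manipulable because $V_i^*(y_{\le j})$ assumes that the reference model writes the later passages. In fact other advertisers influence them. Our first mechanism keeps the draft text and corrects this error by withholding links at random.

**Thinned LAMA.** Let $c=e^{-2\theta}$ and
$$
W_j(y,I)=e^{-\theta}\frac{z_{I_j}(y)}{z_{I_j}(y_{\le j})}\in[c,1],\qquad M_j(y_{<j})=\mathbb E_\mu[W_j\mid y_{<j}].
$$
The platform can sample $W_j$ given $y_{<j}$ by a *shadow rollout*, which continues the draft policy from $y_{<j}$ and is never displayed. Lemma 6 turns such samples into a coin of bias exactly $c/M_j$ and an unbiased estimate of $\log M_j$.

1. **Generate.** Draw $(y,I)\sim\mu$, emitting each token as it is produced.
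2. **Allocate.** For each $j$, flip a coin of bias $c/M_j(y_{<j})$. On heads, give $I_j$ the link with probability $W_j(y,I)$. In all other cases withhold it.
3. **Charge.** Let $\widehat\Phi_j(r)=c\beta\big(\theta+\log Z_j(y_{<j})+\widehat{\log M_j}\big)$, where the last term is the unbiased estimate. Advertiser $i\in\mathcal N_j$ pays
$$
\lambda_i r_i(y)-\widehat\Phi_j(r)+\widehat\Phi_j(0,r_{-i}).
$$
The final term is computed at the same prefix $y_{<j}$, with $r_i$ replaced by $0$.

**Theorem 2 (Thinned LAMA).** *On $\varepsilon$-stable rewards, thinned LAMA is truthful and IR, and every expected payment is nonnegative. It uses one displayed rollout and at most $(n+k)(e^{2\varepsilon/\beta}-1)$ shadow rollouts in expectation. Its welfare is at least*
$$
\mathrm{OPT}-\beta\sum_j\log n_j-4k\varepsilon-2k\varepsilon/\beta .
$$

For $k=1$ every reward is $0$-stable, and the mechanism has the outcome law and expected payments of LAMA.

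**Exact sampling.** With more rollouts, the platform can remove both $\varepsilon$-terms by rejecting whole drafts. This implements the exponential mechanism for welfare, whose truthfulness is due to Huang and Kannan [2].

**Theorem 3 (Exact sampling).** *On $\varepsilon$-stable rewards, there is a truthful and IR mechanism with nonnegative expected payments and welfare at least $\mathrm{OPT}-\beta\sum_j\log n_j$. It uses at most $(n+2)e^{4k\varepsilon/\beta}$ rollouts in expectation.*

Theorems 1 and 3 have the same dependence on $\varepsilon/\beta$, up to the constant in the exponent.

**Corollary 4 (Threshold).** *Fix $k\ge2$ and $\mathcal V$. Let $n=k$, let $P_0$ be uniform, and let $m=\lceil2/\beta\rceil$. Let $\beta\to0$ and $\varepsilon=\varepsilon(\beta)\to0$. Consider mechanisms that are truthful on rewards with spillover at most $\varepsilon$ and make $\mathrm{poly}(1/\beta)$ soft-value queries or yes/no questions in expectation.*

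1. *If $\varepsilon=O(\beta\log(1/\beta))$, one such mechanism attains $\mathrm{OPT}$ on every profile.*
2. *If $\varepsilon=\omega(\beta\log(1/\beta))$, every such mechanism has welfare at most $1+o(1)$ on some profile with $\mathrm{OPT}=k-o(1)$.*

*In both cases the draft policy has welfare $\mathrm{OPT}-o(1)$ on every profile.*

## 5 Related Work

Dütting et al. [3] introduced token auctions, with scalar bids and advertiser models that are assumed to be reported honestly. MOSAIC [4] elicits private rewards on sampled responses and converges to the optimum as the sample grows. LAMA [1] gives a finite-cost guarantee for one winner. Other work places several ads through segment or position auctions with scalar bids [5, 6]. Two recent papers obtain truthfulness under cascade externalities by omitting ads at random, with public click rates [7, 8]. Thinned LAMA shares the idea of omission, which is related to the scaling method of Lavi and Swamy [9]. Here the externalities are private, so the omission probabilities must be derived from the reports. Our payments follow Rochet [10]. Lemma 6 uses a two-coin Bernoulli factory [11], and the use of such factories to obtain exact incentive guarantees from samples is due to Dughmi et al. [12].

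Exponential communication gaps between truthful and non-truthful welfare maximization are known for deterministic mechanisms for public projects [13]. They are also known for deterministic or universally truthful combinatorial auctions [14, 15], and for dominant-strategy implementation [16]. These results do not cover truthfulness in expectation, on which LAMA and MOSAIC rely. For that notion, Dobzinski [17] and Dughmi and Vondrák [18] prove exponential lower bounds on value queries. Such bounds do not apply to soft-value reports, each of which aggregates exponentially many rewards.

Theorem 1 covers truthfulness in expectation together with arbitrary communication. Its proof borrows two ideas: hiding a profitable menu entry, from the direct-hardness method of [17], and comparing valuations over many scales, as in [18]. The added step is to let one advertiser's incentive constraint force a dependence on the text, and then to use that dependence to hide a menu entry from another advertiser.

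## 6 Conclusion

In the setting of Corollary 4, optimization is easy on both sides of the threshold. The best truthful guarantee nevertheless falls from the optimum to a $1/k$ fraction of it. Above the threshold, better worst-case guarantees require further structure on rewards or a weaker incentive requirement.

Several questions remain open. Our hard rewards are random tables correlated across advertisers, so the lower bound does not address succinct rewards or independent priors. When $k$ grows, our bounds leave a window between $\varepsilon\approx\beta$ and $\varepsilon\approx\beta\log(C/\varepsilon)$. Finally, our mechanisms use rollouts that are not displayed and are truthful for committed reports. We do not claim that they are Markov DSIC at every intermediate history.

## A Proofs

### A.1 The lower bound

Call $(A,B)$ *admissible* if $A$ and $B$ are $K$-element subsets of $[4K-1]$ with $|A\cap B|\le1$. We use the following theorem of Razborov [19]. Suppose Alice holds $A$ and Bob holds $B$. Any public-coin protocol that decides whether $A\cap B=\emptyset$, with error at most $1/3$ on every admissible pair, uses $\Omega(K)$ bits.

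**Lemma 1 (Small advantage).** *There is an absolute constant $c_0\ge1$ with the following property. Suppose a public-coin protocol uses at most $C+2$ bits in expectation on every admissible pair. Suppose also that, for some $\gamma$, it accepts every disjoint admissible pair with probability at most $\gamma$ and every intersecting one with probability at least $\gamma+1/T$. Then $K\le c_0T^2(C+2)$.*

*Proof.* Run the protocol $10T^2$ times independently and compare the acceptance frequency with $\gamma+1/(2T)$. By Chebyshev's inequality the error is at most $1/10$. Abort if the communication exceeds $100T^2(C+2)$ bits. By Markov's inequality this adds at most $1/10$ to the error. Now apply Razborov's theorem. ∎

Fix a mechanism as in Theorem 1, and set
$$
T=\Big\lceil\frac{9d^3}{\delta\varepsilon}\Big\rceil,\qquad K=\lfloor c_0T^2(C+2)\rfloor+1 .
$$
Then $K\ge T\ge4$, $T\le10d^3/(\delta\varepsilon)$ and $\eta\le T^{-2}$. For this $K$, no protocol as in Lemma 1 exists.

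In each reduction, Bob plays one advertiser and Alice plays all the others. They exchange the answers to the mechanism's questions, and both simulate the platform with public coins. They therefore learn the response and allocation using at most $C$ bits in expectation.

Define the normalized utility
$$
u_i(r)=\langle\alpha_i(r),r_i\rangle-p_i(r)+p_i(0,r_{-i}).
$$
Then $u_i(0,r_{-i})=0$, and $\eta$-truthfulness reads
$$
u_i(r_i,r_{-i})\ \ge\ u_i(r_i',r_{-i})+\langle\alpha_i(r_i',r_{-i}),\,r_i-r_i'\rangle-\eta .\tag{5}
$$
The next lemma recovers utility from allocations alone, so that we need no bound on payments.

**Lemma 2 (Utilities from allocations).** *We have $-\eta\le u_i(r)\le1+\eta$. Moreover,*
$$
\bar u_i(r):=\frac1T\sum_{t=1}^T\big\langle\alpha_i(\tfrac tT r_i,r_{-i}),\,r_i\big\rangle
\quad\text{satisfies}\quad u_i(r)-\frac1T\le\bar u_i(r)\le u_i(r)+\frac2T .
$$

*Proof.* The first claim is (5) with one of the two rewards equal to $0$. For the second, let $b_t=\langle\alpha_i(\frac tTr_i,r_{-i}),r_i\rangle\in[0,1]$. Applying (5) in both directions gives
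$$
\frac{b_{t-1}}T-\eta\ \le\ u_i(\tfrac tTr_i,r_{-i})-u_i(\tfrac{t-1}Tr_i,r_{-i})\ \le\ \frac{b_t}T+\eta .
$$
Sum over $t$, and use $b_T-b_0\le1$ and $T\eta\le1/T$. ∎

Let $\Pr_\ell$ denote probability over data drawn from $\mathcal D_\ell$ and a run of the mechanism on the rewards (4). Let $E_i$ be the event that $\lambda_i=1$ and $y_i\in S_i$. With $e_i$ the $i$th unit vector, put
$$
U_i(\ell)=\mathbb E_{\mathcal D_\ell}[u_i(r)],\qquad \Delta_i(\ell)=U_i(\ell-e_i)-U_i(\ell).
$$
In the next three lemmas, $j<i$ are partners and $\ell\in\{2,\dots,T+1\}^k$.

**Lemma 3 (The later passage must fit).**
$$
\kappa\Pr\nolimits_\ell\big[E_i,\ y_j\in S_j,\ y_i\notin F^0_{ij}\big]\ \le\ \Delta_i(\ell)+\eta .
$$

*Proof.* Draw data from $\mathcal D_{\ell-e_i}$, with rewards $r$. Replace $S_i$ by $S_i'=S_i\cap F^0_{ij}$, and replace $F^0_{ij}$ by a fresh $\varphi$-random set $F'$. Since $\varphi=K^{-2}$, the new data have law $\mathcal D_{\ell}$. Only the reward of $i$ changes, say to $r_i'$.

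If $y_i\notin S_i'$, then $r_i'(y)=0\le r_i(y)$. If $y_i\in S_i'$, the two rewards can differ only in the term for partner $j$, and only when $a_j(y_j)=0$. In that case the term equals $\kappa$ in $r_i$ and $\kappa\mathbf 1[y_i\in F']$ in $r_i'$. Every element of $S_j$ has topic $0$, so
$$
r_i(y)-r_i'(y)\ \ge\ \kappa\,\mathbf 1[y_i\in S_i',\ y_j\in S_j,\ y_i\notin F'].
$$
Substitute this in (5) and take expectations. ∎

**Lemma 4 (A hidden option for the earlier advertiser).**
$$
\kappa\Pr\nolimits_\ell\big[E_j,\ y_i\in F^0_{ij}\setminus R_{ji}\big]\ \le\ \Delta_j(\ell)+\frac4T+\frac\kappa K+\eta .
$$

*Proof.* Let $P$ be the probability on the left, and let $\rho=K^{-2(\ell_j-1)}\le K^{-2}$. We build a protocol for an admissible pair $(A,B)$.

*Public coins.* Independently for each $x\in X$, draw $b(x)\in[4K-1]\cup\{\bot\}$, giving each index in $[4K-1]$ probability $\rho/K$. Draw independent $\varphi$-random sets $G_1,\dots,G_{4K-1}$. Draw all data other than $a_j$, $S_j$, $F^1_{ij},\dots,F^K_{ij}$ and $R_{ji}$ as in $\mathcal D_\ell$.

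*Alice.* She writes $A=\{v_1,\dots,v_K\}$ and sets $F^a_{ij}=G_{v_a}$ for $1\le a\le K$. She sets $a_j(x)=a$ if $b(x)=v_a$, and $a_j(x)=0$ if $b(x)\in[4K-1]\setminus A$. These rules assign each topic with probability at most $3\rho\le3/K^2\le1/(K+1)$. When $b(x)=\bot$, she can therefore draw the topic with fresh coins so that $a_j(x)$ is uniform overall.

*Bob.* He sets $S_j=\{x:b(x)\in B\}$ and $R_{ji}=\bigcup_{v\in B}G_v$.

By (4), Bob knows $r_j$ and Alice knows $r_{-j}$. They choose $t$ uniformly from $\{1,\dots,T\}$ and run the mechanism on $(\frac tTr_j,r_{-j})$. Bob then accepts with probability $\lambda_jr_j(y)$. The acceptance probability is $\mathbb E[\bar u_j(r)]$, and the expected communication is at most $C+1$.

*Disjoint pairs.* Independently for each $x$, the topic is uniform, and $x\in S_j$ has probability $\rho$ and implies topic $0$. The set $R_{ji}$ is a union of $K$ sets that Alice does not use. It is thus $\psi$-random and independent of the other data. Hence the data have law $\mathcal D_{\ell-e_j}$. By Lemma 2, the acceptance probability is at most
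$$
U_j(\ell-e_j)+2/T.\tag{6}
$$

*Intersecting pairs.* Let $A\cap B=\{v^*\}$, where $v^*=v_{a^*}$. For the analysis only, we define a misreport for $j$. Form $S_j'\subseteq S_j$ by keeping each $x$ with $b(x)=v^*$ independently with probability $1/K$. Let
$$
R^-=\bigcup_{v\in B\setminus A}G_v,\qquad R'=R^-\cup G',
$$
where $G'$ is a fresh $\varphi$-random set. Let $r_j'$ be the reward (4) with $S_j'$ and $R'$ in place of $S_j$ and $R_{ji}$.

Independently for each $x$, the topic is uniform, and $x\in S_j'$ has probability $\rho/K^2=K^{-2\ell_j}$ and implies topic $a^*$. The set $R'$ is $\psi$-random and independent of the rest of the modified data. Now exchange the names of topics $0$ and $a^*$, both in $a_j$ and in the superscripts of $F_{hj}$ for all later partners $h$ of $j$. This changes no reward, and it gives the modified data exactly the law $\mathcal D_\ell$. The set $G_{v^*}$ now plays the role of $F^0_{ij}$.

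Since $R_{ji}=R^-\cup G_{v^*}$ and $r_j'(y)=0$ for $y_j\notin S_j'$,
$$
r_j(y)-r_j'(y)\ \ge\ \kappa\,\mathbf 1[y_j\in S_j']\Big(\mathbf 1[y_i\in G_{v^*}\setminus R']-\mathbf 1[y_i\in G'\setminus R^-]\Big).
$$
Take the inner product with $\alpha_j(r_j',r_{-j})$, and then expectations. The positive term contributes $\kappa P$.

For the negative term, observe that $(r_j',r_{-j})$ depends on the $K$ independent, identically distributed sets forming $R'$ only through their union. In a run on this profile, consider the $K$ events that $y_i$ lies in a given one of these sets and in no other. They are disjoint and equally likely, so $\Pr[y_i\in G'\setminus R^-]\le1/K$.

Inequality (5) now gives $\mathbb E[u_j(r)]\ge U_j(\ell)+\kappa P-\kappa/K-\eta$. By Lemma 2, the acceptance probability is at least
$$
U_j(\ell)+\kappa P-\kappa/K-\eta-1/T.\tag{7}
$$

Neither (6) nor (7) depends on the particular pair. By Lemma 1 and the choice of $K$, the quantity (7) minus the quantity (6) is less than $1/T$. Rearranging proves the lemma. ∎

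**Lemma 5 (Common passages are hard to find).**
$$
\Pr\nolimits_\ell\big[y_i\in F^0_{ij}\cap R_{ji}\big]\le1/T .
$$

*Proof.* Given an admissible pair, draw all data except $F^0_{ij}$ and $R_{ji}$ publicly from $\mathcal D_\ell$. Independently for each $x\in X$, publicly draw at most one mark, as follows:

- each index in $[4K-1]$ has probability $\varphi\psi$;
- the mark $\mathsf F$ has probability $\varphi-K\varphi\psi$;
- the mark $\mathsf R$ has probability $\psi-K\varphi\psi$.

These numbers are nonnegative because $\varphi,\psi\le1/K$. Their sum is at most $3/K^2+1/K<1$.

Alice lets $F^0_{ij}$ consist of the passages whose mark lies in $A\cup\{\mathsf F\}$. Bob lets $R_{ji}$ consist of those whose mark lies in $B\cup\{\mathsf R\}$. A passage belongs to these sets with probabilities $\varphi$ and $\psi$, and to both with probability $|A\cap B|\varphi\psi$. For an intersecting pair, the data therefore have law $\mathcal D_\ell$. For a disjoint pair, the two sets are disjoint.

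The players run the mechanism with Bob as advertiser $j$. They use two more bits to accept exactly when $y_i$ lies in both sets. Lemma 1 with $\gamma=0$ gives the claim. ∎

**Proof of Theorem 1.** Let $j<i$ be partners. If $E_i\cap E_j$ occurs, then so does one of the events in Lemmas 3, 4 and 5. Hence
$$
\Pr\nolimits_\ell[E_i\cap E_j]\ \le\ \frac{\Delta_i(\ell)+\Delta_j(\ell)+4/T+2\eta}{\kappa}+\frac1K+\frac1T .
$$
Choose $\ell$ uniformly from $\{2,\dots,T+1\}^k$. The sum of $\Delta_i(\ell)$ over $\ell_i$ telescopes, so Lemma 2 gives $\mathbb E_\ell\Delta_i(\ell)\le(1+2\eta)/T$. The same holds for $j$. Since $4\eta/T+2\eta\le1/T$, $K\ge T$ and $\kappa\le1$,
$$
\mathbb E_\ell\Pr\nolimits_\ell[E_i\cap E_j]\ \le\ \frac{9}{\kappa T}\ \le\ \frac{\delta}{d^2}.
$$

By (4), $\lambda_ir_i(y)\le\mathbf 1[E_i]$. Every integer $s\ge0$ satisfies $s\le1+\binom s2$. Apply this to the number of events $E_i$ that occur within a group. A group has at most $d^2/2$ pairs, so its expected value is at most $1+\delta/2$. We may therefore fix $\ell$ so that the expected advertiser value under $\mathcal D_\ell$ is at most $(1+\delta/2)\lceil k/d\rceil$.

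We next bound the draft's welfare. The choices of $T$ and $K$ give $\log K=O(\log(dC/(\delta\varepsilon)))$. For a large enough $c_1$, condition (2) thus implies $3T\log K\le\delta/\beta$. Consequently
$$
K^{-2\ell_j}\ \ge\ K^{-2T-2}\ \ge\ 2K^{-3T}\ \ge\ 2e^{-\delta/\beta}.
$$
Let $\sigma$ be the right side of (3). For fixed $j$ and $y_{<j}$, the quantity $P_0(S_j\mid y_{<j})$ is a sum of independent variables in $[0,\sigma]$ with total mean $K^{-2\ell_j}$. By the Chernoff bound, it falls below $e^{-\delta/\beta}$ with probability at most
$$
\exp\Big(-\frac{e^{-\delta/\beta}}{4\sigma}\Big)=\frac{\delta}{4|Y|}.
$$
There are at most $|Y|$ pairs $(j,y_{<j})$. So with probability at least $1-\delta/4$,
$$
P_0(S_j\mid y_{<j})\ge e^{-\delta/\beta}\quad\text{for all }j\text{ and }y_{<j}.\tag{8}
$$
Advertiser value is nonnegative, and $(1+\delta/2)/(1-\delta/4)\le1+\delta$. Some profile therefore satisfies (8) and has advertiser value at most $(1+\delta)\lceil k/d\rceil$.

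On this profile, (4) and (8) give $V_j^*(y_{<j})\ge1-\varepsilon-\delta$. Bounded spillover gives $r_j(y)\ge V_j^*(y_{\le j})-\varepsilon$. By (1),
$$
\mathrm{SW}_\beta(\mu)=\mathbb E_\mu\sum_j\big(r_j(y)-V_j^*(y_{\le j})+V_j^*(y_{<j})\big)\ \ge\ k(1-2\varepsilon-\delta).\qquad∎
$$

### A.2 The mechanisms

**Lemma 6 (Sampling with an unknown mean).** *Let $0<c\le1$, and suppose we can draw independent copies of a variable $W\in[c,1]$ with mean $M$. Using at most $1/c-1$ copies in expectation, we can produce a coin of bias $c/M$ and an unbiased estimate of $\log M$.*

*Proof.* In each round, draw $U$ uniformly from $[0,1]$. If $U\le c$, stop with heads. Otherwise draw a copy of $W$, and stop with tails if $U\le W$.

A round stops with probability $M$, and stops with heads with probability $c$. So the coin has bias $c/M$, and the expected number of copies is $(1-c)/M\le1/c-1$. Let $J$ be the number of rounds that do not stop. Then $\Pr[J\ge t]=(1-M)^t$, and
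$$
\mathbb E\Big[-\sum_{t=1}^J\frac1t\Big]=-\sum_{t\ge1}\frac{(1-M)^t}{t}=\log M.\qquad∎
$$

**Lemma 7 (Convex potentials [10]).** *Suppose $\alpha_i(r)=\nabla_{r_i}\Phi(r)$, where $\Phi$ is convex and differentiable in $r_i\in\mathbb R^Y$, and*
$$
p_i(r)=\langle\alpha_i(r),r_i\rangle-\Phi(r)+\Phi(0,r_{-i}).
$$
*Then truthfulness and IR hold for $i$, and $p_i\ge0$.*

*Proof.* Fix $r_{-i}$ and omit it. Reporting $r_i'$ yields utility
$$
\Phi(r_i')+\langle\nabla\Phi(r_i'),r_i-r_i'\rangle-\Phi(0)\ \le\ \Phi(r_i)-\Phi(0),
$$
with equality at $r_i'=r_i$. Taking $r_i'=0$ shows that truthful utility is at least $\langle\alpha_i(0),r_i\rangle\ge0$. Taking $r_i=0$ shows that $p_i(r_i')\ge0$. ∎

**Proof of Proposition 1.** Define
$$
\mathcal Z=\mathbb E_{P_0}\prod_jZ_j(y),\qquad \nu(y,I)=\frac{P_0(y)\prod_jz_{I_j}(y)}{\mathcal Z}.
$$
For any law $\xi$ of $(y,I)$, expanding the divergence gives
$$
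\mathrm{SW}_\beta(\xi)=\beta\log\mathcal Z-\beta\,\mathrm{KL}(\xi\,\|\,\nu)-\beta\,\mathcal H_\xi(I\mid y).\tag{9}
$$
The conditional entropy $\mathcal H_\xi(I\mid y)$ lies in $[0,\sum_j\log n_j]$. Rewards are nonnegative, so some optimum allocates every link. Hence $\mathrm{OPT}\le\beta\log\mathcal Z$.

By stability,
$$
W(y,I):=e^{-2k\theta}\prod_j\frac{z_{I_j}(y)}{z_{I_j}(y_{\le j})}\cdot\frac{Z_j(y_{<j})}{Z_j(\emptyset)}\ \in\ [e^{-4k\theta},1].
$$
From (1) we obtain
$$
\nu=\frac{\mu W}{\mathbb E_\mu W},\qquad \mathbb E_\mu W=\frac{e^{-2k\theta}\,\mathcal Z}{\prod_jZ_j(\emptyset)}.\tag{10}
$$
Thus $\mu/\nu\le e^{4k\theta}$, and so $\beta\,\mathrm{KL}(\mu\|\nu)\le4k\varepsilon$. Apply (9) with $\xi=\mu$. ∎

**Proof of Theorem 2.** Fix $j$, and define
$$
Q_j(y_{\ge j}\mid y_{<j})=P_0(y_j\mid y_{<j})\,\mu(y_{>j}\mid y_{\le j}),\qquad
\widetilde Z_j(y_{<j})=\sum_{y_{\ge j}}Q_j(y_{\ge j}\mid y_{<j})\sum_{i\in\mathcal N_j}e^{r_i(y)/\beta}.
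$$
The $h$th factor of (1) is a conditional law that involves only the reports in $\mathcal N_h$. So neither $Q_j$ nor the marginal $\mu(y_{<j})$ depends on the reports in $\mathcal N_j$.

When (1) is multiplied by $W_j$, the factor $z_{I_j}(y_{\le j})$ cancels. This gives
$$
M_j(y_{<j})=e^{-\theta}\,\frac{\widetilde Z_j(y_{<j})}{Z_j(y_{<j})}.\tag{11}
$$
Given the draft, $I_j$ receives its link with probability $cW_j/M_j$. The same cancellation shows that, for $i\in\mathcal N_j$,
$$
\alpha_i(r)(y)=c\,\mu(y_{<j})\,\frac{Q_j(y_{\ge j}\mid y_{<j})\,e^{r_i(y)/\beta}}{\widetilde Z_j(y_{<j})}.\tag{12}
$$
This is the derivative with respect to $r_i(y)$ of
$$
\Phi_j(r)=c\beta\sum_{y_{<j}}\mu(y_{<j})\log\widetilde Z_j(y_{<j}).
$$
As a function of $r_i$, this is a nonnegative combination of log-sum-exp functions, so it is convex.

By (11) and Lemma 6, $\widehat\Phi_j(r)$ has mean $\Phi_j(r)$. The zero reward is stable, and substituting it for $r_i$ does not change the law of $y_{<j}$. Hence $\widehat\Phi_j(0,r_{-i})$ has mean $\Phi_j(0,r_{-i})$. Lemma 7 now gives truthfulness, IR and nonnegative expected payments.

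The mechanism calls Lemma 6 once for each passage and once for each advertiser, which gives the bound on shadow rollouts.

Summing (12) over $y$ and $i\in\mathcal N_j$ shows that each link is allocated with probability exactly $c$. The response has the same law as under $\mu$, and a withheld link loses at most one unit of value. Welfare is therefore at least $\mathrm{SW}_\beta(\mu)-k(1-c)$. Since $1-c\le2\theta$, Proposition 1 completes the proof. ∎

**Proof of Theorem 3.** Draw drafts from $\mu$ until one is accepted, accepting $(y,I)$ with probability $W(y,I)$. Display the accepted response and allocate all its links. By (10), the outcome has law $\nu$, and the expected number of drafts is at most $e^{4k\theta}$. Equation (9) gives the welfare bound.

For $i\in\mathcal N_j$, the probability $\nu(y,I_j=i)$ is the derivative of $\Phi=\beta\log\mathcal Z$ with respect to $r_i(y)$. This function is convex in $r_i$. By (10) and Lemma 6, $\Phi$ has an unbiased estimate that uses at most $e^{4k\theta}-1$ rollouts in expectation.

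Estimate $\Phi$ at $r$ and at each of the $n$ profiles $(0,r_{-i})$. Charge advertiser $i$ the amount $\lambda_ir_i(y)-\widehat\Phi(r)+\widehat\Phi(0,r_{-i})$. Lemma 7 applies, and the expected total number of rollouts is at most $(n+2)e^{4k\theta}$. ∎

**Proof of Corollary 4.** The uniform reference has independent passages, so rewards with spillover at most $\varepsilon$ are $\varepsilon$-stable. Each $n_j$ equals $1$. Part 1 therefore follows from Theorem 3, and the last sentence follows from Proposition 1.

For part 2, fix $\delta\in(0,1)$ and take $d=k$. The proof of Theorem 1 uses the mechanism only on rewards of the form (4) multiplied by $t/T$, with $0\le t\le T$. For a given $t$, such a reward takes values in a known set of size at most $k+1$. Under the uniform reference, a soft value is determined by $t$ and by the number of completions that attain each of these values. On these rewards, a soft-value query can thus be replaced by $O(k\log|Y|+\log T)=\mathrm{poly}(1/\beta)$ yes/no questions.

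The proof therefore applies with $C=\mathrm{poly}(1/\beta)$. For small $\beta$, condition (2) holds because $\varepsilon=\omega(\beta\log(1/\beta))$. Condition (3) holds because $\log|X|\ge(2\log2)/\beta$ and $\log|Y|=O(1/\beta)$. We obtain a profile on which the mechanism's welfare is at most $1+\delta$, while $k(1-2\varepsilon-\delta)\le\mathrm{OPT}\le k$. Since $\delta$ was arbitrary, the claim follows. ∎
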